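\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{AS}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\diag}{diag}

\title{Dense Regression with Unknown Covariance:\\ Minimax Rates When Covariates Outnumber Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single regression coefficient, the noise variance and the explained variance can all be estimated at the parametric rate in a linear model with $n$ samples and $p=\gamma n$ covariates, without sparsity, if the covariance of the design is known or if $\gamma<1$. In this paper, we settle the remaining case, where $\gamma>1$ and the covariance is only known to have its spectrum in $[1/\kappa,1]$. For Gaussian designs, we prove that the minimax mean squared error is of order $n^{-\omega}$, up to constant factors, where $\omega=\omega(\gamma,\kappa)\in(0,1)$ is an explicit ratio of elliptic integrals. Thus a polynomial rate is always attainable and the parametric rate never is. Our estimator runs in polynomial time. It reweights and symmetrizes a Neumann series of independent Hessian estimators, a device taken from decentralized multi-level optimization.
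\end{abstract}

\section{Introduction}
Many questions in high-dimensional statistics concern one number attached to a large regression model. We observe $n$ independent copies of $(x,y)\in\R^p\times\R$, where
\begin{equation}\label{eq:model}
y=x^\top\beta+\varepsilon,\qquad x\sim\cN(0,\Sigma),\qquad \varepsilon\sim\cN(0,\sigma^2)\text{ independent of }x,
\end{equation}
and wish to estimate one of
\begin{equation}\label{eq:targets}
\beta_1,\qquad \psi=\beta^\top\Sigma\beta,\qquad \sigma^2,\qquad \theta=(\Sigma^{-1})_{11}.
\end{equation}
We consider the proportional regime, in which $\gamma=p/n$ is of constant order. Neither $\beta$ nor $\Sigma^{-1}$ is assumed to be sparse.

If $\gamma<1$, least squares has mean squared error $O(1/n)$. If $\Sigma$ is known, moment estimators have the same rate for every $\gamma$ \cite{dicker,clm}. If $\gamma>1$ and $\Sigma$ is unknown but well conditioned, the estimator of \cite{kv} for $\psi$ is consistent, but its guarantee is slower than every power of $n$. The impossibility result of \cite{vg} needs $p\ge n^{1+\epsilon}$. This leaves two questions for $\gamma>1$ and unknown $\Sigma$:
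\begin{center}\emph{
(i) Is $\sqrt n$-consistent estimation possible without sparsity?\\
(ii) If not, what is the best rate, and can it be reached in polynomial time?}
\end{center}

\subsection{Example applications}
\paragraph{Adjusting for many confounders.} If $x_1$ is an exposure and the other covariates are confounders, then $\beta_1$ is the adjusted effect. The dense setting describes studies in which each of many confounders matters a little.

\paragraph{Heritability.} If $x$ is a vector of genetic markers and $y$ is a standardized trait, then $\psi$ is the heritability. Here $\Sigma$ describes the correlation between markers, which is rarely known exactly.

\paragraph{Hypergradients.} Let $w^\star(t)$ minimize $\frac12\E(y-x^\top w)^2-tw_1$. The derivative of $w_1^\star(t)$ is $\theta$. This is the simplest instance of the bilinear forms in an inverse Hessian that make up the gradients of bilevel and multi-level problems.

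\subsection{Challenges with unknown covariance}
\textbf{No sampled Hessian is invertible.} All four targets depend on the inverse of the population Hessian $\Sigma$, while the sample covariance has rank $n<p$. Yang, Zhang and Wang \cite{yzw} meet a related obstacle in decentralized multi-level optimization, where the inverse of a network-averaged Hessian cannot be obtained from local inverses. They keep $b$ independent estimators $v_1,\dots,v_b$ of the Hessian, scaled by a bound on its largest eigenvalue, and form
\begin{equation}\label{eq:yzw}
I+\sum_{k=1}^b\ \prod_{j=1}^k(I-v_j).
\end{equation}
Nothing is inverted, and independence lets expectations pass through the products. We build on this idea.

\medskip\noindent
\textbf{No factor is accurate.} The analysis in \cite{yzw} bounds the error of \eqref{eq:yzw} by the errors of the individual $v_j$. These do not vanish when $p>n$. Moreover, with $k$ batches of size $n/k$ multiplied in a fixed order, a diagonal entry of the product has variance at least $(k\gamma)^k/p$ already for $\Sigma=I$. A polynomial rate calls for $k$ of order $\log n$, so the factor $k^k$ must be removed. Even a loss of $C^k$ would change the exponent of $n$.

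\medskip\noindent
\textbf{The hard instances have growing rank.} A matching lower bound compares two mixtures of covariance matrices with about $\log n$ spikes. A second-moment comparison with $\Sigma=I$ does not suffice, because both mixtures are easy to distinguish from it.

\medskip\noindent
\textbf{Contributions.} Suppose that the spectrum of $\Sigma$ lies in $[1/\kappa,1]$, where $\kappa>1$. Put $r=1-1/\kappa$ and, for $\gamma>1$,
\begin{equation}\label{eq:omega}
\omega(\gamma,\kappa)=\int_r^1\frac{dm}{\sqrt{m(m-r)(\gamma-rm)}}\ \Bigg/\int_r^{\sqrt\gamma}\frac{dm}{\sqrt{m(m-r)(\gamma-rm)}}\ \in(0,1).
\end{equation}
We prove that, for each target $\tau$ in \eqref{eq:targets},
\[
\inf_{\hat\tau}\ \sup_{\kappa^{-1}I\preceq\Sigma\preceq I,\ \E y^2\le1}\E(\hat\tau-\tau)^2\ \asymp\ n^{-\omega(\gamma,\kappa)},
\]
with no logarithmic gap. This answers (i) negatively for every $\gamma>1$ and $\kappa>1$. It also answers (ii), since the upper bound is attained by a polynomial-time algorithm. The upper bound extends, with a modified exponent, to non-Gaussian and misspecified models under a fourth-moment condition. To our knowledge, neither a polynomial upper bound nor a lower bound beyond $1/n$ was previously available for this class.

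\section{Related Works}
Inference on one coefficient is well understood under sparsity \cite{zz,vdg,cg}, as is the estimation of an entry of a sparse precision matrix \cite{rszz}. Without sparsity, Dicker \cite{dicker} estimates $\psi$ and $\sigma^2$ when $\Sigma$ is known, is consistently estimable, or satisfies extra conditions linking it to $\beta$. Chen, Liu and Mukherjee \cite{clm} obtain $\sqrt n$-consistent estimators of coefficients and signal strengths in the proportional regime for known $\Sigma$. They dispense with this knowledge when the sample covariance is invertible.

The closest works are \cite{vg} and \cite{kv}. Verzelen and Gassiat \cite{vg} show that explained variance cannot be estimated consistently when $\Sigma$ is unknown and $p\ge n^{1+\epsilon}$. Kong and Valiant \cite{kv} estimate the moments $\beta^\top\Sigma^k\beta$ without bias, using chains of samples with increasing indices, and combine them by polynomial approximation. They show that any fixed accuracy is attainable with $n=o(p)$, and give lower bounds for fixed accuracy. Their variance bound contains a factor $k^{O(k)}$, so for $p\asymp n$ it guarantees an error of $n^{-O(1/\log\log n)}$. We follow their plan of combining unbiased moment estimates, and our lower bound is in the moment-matching tradition of both papers. The sharp variance bound, the weights and the prior used below are what identify the rate.

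Stochastic Neumann series for inverse Hessians appear before \cite{yzw} in \cite{abh,gw}, and related $U$-statistics underlie higher-order influence functions \cite{robins}. We evaluate our statistics by color coding \cite{ayz}, as Hopkins and Steurer \cite{hs} do for self-avoiding walks. Harmonic measure classically governs the stability of analytic continuation \cite{trefethen}, and complex-analytic extremal problems give the minimax exponents of population recovery \cite{psw}. The elliptic analogue of the Chebyshev polynomials that we use is of Zolotarev's type \cite{akhiezer}.

\section{Preliminaries}
For a general pair $(x,y)$ we write $\Sigma=\E xx^\top$, $h=\E[xy]$, $\beta=\Sigma^{-1}h$, $\psi=\beta^\top\Sigma\beta$ and $\sigma^2=\E y^2-\psi$. This agrees with \eqref{eq:model}.

\medskip\noindent
\textbf{Expression of the targets:} With $M=I-\Sigma$, the targets $\theta$, $\beta_1$ and $\psi$ have the form
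\begin{equation}\label{eq:bilinear}
a^\top(I-M)^{-1}a',\qquad (a,a')=(e_1,e_1),\ (e_1,h),\ (h,h),\ \text{respectively}.
\end{equation}

\begin{AS}[Spectrum]\label{as:spec}
For a known $\kappa>1$, we have $\kappa^{-1}I\preceq\Sigma\preceq I$. Also $\E y^2\le1$.
\end{AS}
Other known bounds reduce to these by scaling. The assumption gives $0\preceq M\preceq rI$ and $\|h\|\le1$. Let $\Pi:\R^{p+1}\to\R^p$ drop the last coordinate.

\begin{AS}[Fourth moments]\label{as:mom}
We have $x=\Sigma^{1/2}\Pi\xi$ and $y=\eta^\top\xi$ for a fixed $\eta\in\R^{p+1}$ and a random $\xi$ with $\E\xi\xi^\top=I_{p+1}$. For a known $\chi\ge1$, every symmetric matrix $B$ satisfies $\Var(\xi^\top B\xi)\le2\chi\|B\|_F^2$.
\end{AS}
Model \eqref{eq:model} satisfies Assumption~\ref{as:mom} with $\chi=1$. The assumption also holds when $\xi$ has independent centered coordinates with fourth moments at most $2\chi+1$. Note that $\|\eta\|^2=\E y^2\le1$.

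\medskip\noindent
\textbf{An elliptic Chebyshev function:} For $0<r<1<\gamma$, let $\sn$ be Jacobi's function of modulus $r/\sqrt\gamma$, with quarter periods $K$ and $K'$. Define
\begin{equation}\label{eq:T}
T_N\big(r\sn^2w\big)=\cos(N\pi w/K)\quad(|\mathrm{Im}\,w|<K'),\qquad \ell=\frac{\pi K'}{2K}.
\end{equation}
Lemma~\ref{lem:T} shows that $T_N$ is holomorphic off $[\gamma/r,\infty)$. Its modulus is at most $1$ on $[0,r]$, of order $e^{N\omega\ell}$ at the point $1$, and of order $e^{N\ell}$ on the circle of radius $\sqrt\gamma$.

\section{Algorithm}
Take $b$ disjoint batches of $s$ samples each. Let $v_j$ and $h_j$ be the averages of $xx^\top$ and $xy$ over batch $j$. Set $a_j=e_1$ when the left vector in \eqref{eq:bilinear} is $e_1$, and $a_j=h_j$ when it is $h$. Define $a_j'$ likewise. With $(b)_k=b(b-1)\cdots(b-k+1)$, let
\begin{equation}\label{eq:U}
U_k=\frac1{(b)_{k+2}}\sum_{j_0,\dots,j_{k+1}\text{ distinct}}a_{j_0}^\top(I-v_{j_1})\cdots(I-v_{j_k})\,a'_{j_{k+1}},\qquad 0\le k\le b-2.
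\end{equation}
This is the $k$th term of \eqref{eq:yzw}, applied to the two end vectors and averaged over all choices and orders of the batches. By independence, $\E U_k=a^\top M^ka'$.

The Neumann series gives each $U_k$ the weight $1$. We choose weights that balance bias and variance instead. Let $\Gamma=\chi\gamma$, form $T_N$ and $\ell$ with $\Gamma$ in place of $\gamma$, and set
\begin{equation}\label{eq:weights}
N=\Big\lceil\frac{\log n}{2\ell}\Big\rceil,\qquad D=\Big\lceil\frac{2\log n}{\log\Gamma}\Big\rceil,\qquad
P(m)=\frac{1-T_N(m)/T_N(1)}{1-m}=\sum_{k\ge0}c_km^k.
\end{equation}
The weights $c_k$ do not depend on the data. Algorithm~\ref{alg} estimates $\theta$, $\beta_1$ or $\psi$. For the noise variance we use $\hat\sigma^2=\frac1n\sum_iy_i^2-\hat\psi$.

\begin{algorithm}[t]
\caption{Symmetrized Neumann Estimator}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Samples, weights $c_0,\dots,c_D$, $b=D+2$, $s=\lfloor n/b\rfloor$, $R=\lceil e^b\rceil$
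\FOR{$t=1,\dots,R$}
\STATE Draw $b$ disjoint batches of size $s$ uniformly at random. Set $z_{\{j\}}=a_j'$ for $j\in[b]$.
\STATE For $B\subset[b]$ with $2\le|B|\le b-1$, by increasing size: $z_B=\sum_{j\in B}(I-v_j)z_{B\setminus\{j\}}$.
\STATE For $k=0,\dots,D$: $U_k=\frac1{(b)_{k+2}}\sum_{|B|=k+1}\sum_{j\notin B}a_j^\top z_B$.
\STATE Set $\hat\tau_t=\sum_{k=0}^Dc_kU_k$.
\ENDFOR
\ENSURE $\hat\tau=\frac1R\sum_{t=1}^R\hat\tau_t$
\end{algorithmic}
\end{algorithm}

\medskip\noindent
\textbf{Key features.} (1) The matrices $v_j$ enter only through Hessian-vector products. (2) Averaging over the orders of the batches reduces the loss $k^k$ to an exponential one, and averaging over random partitions removes what is left. (3) The vector $z_B$ sums over all orders of $B$ and costs $O(np)$ operations. Given the weights, the total cost is $O((2e)^bnp)=O(n^{1+4/\log\Gamma}p)$.

\section{Theoretical Guarantee}
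Fix $\kappa>1$, $\chi\ge1$ and $1<\gamma_0\le\gamma_1<\infty$. Throughout, $\gamma=p/n\in[\gamma_0,\gamma_1]$. The positive constants $c$, $C$ and $n_0$ depend only on $\kappa,\chi,\gamma_0,\gamma_1$, and $c,C$ may change from line to line.

\subsection{Upper Bound}
\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:spec} and \ref{as:mom} hold and $n\ge n_0$. For each target $\tau$ in \eqref{eq:targets}, the estimator of Section~4 satisfies
\[
\E(\hat\tau-\tau)^2\le Cn^{-\omega(\chi\gamma,\kappa)}.
\]
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}
The main step is the inequality
\begin{equation}\label{eq:sketch}
\Var(\hat\tau)\le\frac Cn\sum_k\Gamma^kc_k^2.
\end{equation}
We expand each factor $I-v_j$ into $M$ and a noise term. Between two noise terms, an eigenvalue $t$ of $\Sigma$ contributes $t(1-t)^z$, where $z$ counts the intervening copies of $M$. These numbers form a probability distribution in $z$. The terms with $q$ noise factors therefore carry the weights $c_k$ evaluated at the $q$th position of an increasing random walk. The walk visits each $k$ at most once, which gives \eqref{eq:sketch}.

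By Parseval's identity, the sum in \eqref{eq:sketch} is controlled by $|P|^2$ on the circle of radius $\sqrt\Gamma$. The variance is thus of order at most $e^{2N(1-\omega)\ell}/n$, and the squared bias at most $e^{-2N\omega\ell}$. The two agree when $e^{2N\ell}\asymp n$. The details are in Appendix~\ref{app:upper}.

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
Let $n\ge n_0$ and let $\tau$ be any target in \eqref{eq:targets}. For every estimator $\hat\tau$, possibly randomized, there is a Gaussian model \eqref{eq:model} satisfying Assumption~\ref{as:spec} under which
\[
\PP\big(|\hat\tau-\tau|\ge c\,n^{-\omega(\gamma,\kappa)/2}\big)\ge\tfrac14.
\]
Together with Theorem~\ref{thm:upper}, this shows that the minimax mean squared error over these models lies between $cn^{-\omega(\gamma,\kappa)}$ and $Cn^{-\omega(\gamma,\kappa)}$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, takes $\Sigma^{-1}=I+VV^\top$ with a prior on $V$ that cancels the determinant in the likelihood. The posterior of $V$ is then exactly Gaussian. Comparing two mixtures reduces to comparing two rational functions on the spectrum of the sample covariance, and the zeros of $T_N$ supply their poles.

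\medskip\noindent
\textbf{Phase transition:} The parametric rate holds for fixed $\gamma<1$ and fails for every fixed $\gamma>1$, however close $\kappa$ is to $1$. By \eqref{eq:omega}, $\omega\to1$ as $\gamma\downarrow1$, so the exponent is continuous at the threshold. The loss is substantial at moderate parameters: $\omega(2,2)\approx0.78$ and $\omega(2,10)\approx0.44$.

\medskip\noindent
\textbf{Effect of not knowing the design:} In the hard instances, $I-\Sigma$ has rank $O(\log n)$. Ignorance of logarithmically many directions of the design is thus as costly as ignorance of the whole matrix.

\section{Conclusion}
We have determined, up to constants, the minimax rate for a coefficient, the explained variance, the noise variance and a diagonal precision entry in dense Gaussian regression with unknown covariance and $p/n>1$ of constant order. The rate is attained by a weighted and symmetrized Neumann series of independent Hessian estimators. Our estimator needs bounds on the spectrum, and the exponent of its running time grows as $\chi\gamma\downarrow1$. Adaptation to unknown spectral bounds and the precise behavior in the window $p/n\to1$ remain open.

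\begin{thebibliography}{99}\small
\bibitem{abh} N. Agarwal, B. Bullins and E. Hazan. Second-order stochastic optimization for machine learning in linear time. \emph{JMLR}, 2017.
\bibitem{akhiezer} N. I. Akhiezer. \emph{Elements of the Theory of Elliptic Functions}. AMS, 1990.
\bibitem{ayz} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{J. ACM}, 1995.
\bibitem{anderson} T. W. Anderson. \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley, 2003.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{cg} T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.}, 2017.
\bibitem{clm} X. Chen, L. Liu and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.
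\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem{dicker} L. H. Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 2014.
\bibitem{gw} S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem{hs} S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.
\bibitem{kv} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem{psw} Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. \emph{COLT}, 2017.
\bibitem{rszz} Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.}, 2015.
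\bibitem{robins} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 2008.
\bibitem{trefethen} L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT}, 2020.
\bibitem{vdg} S. van de Geer, P. B\"uhlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 2014.
\bibitem{vg} N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 2018.
\bibitem{yzw} S. Yang, X. Zhang and M. Wang. Federated multi-level optimization over decentralized networks. arXiv:2310.06217, 2023.
\bibitem{zz} C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{JRSS B}, 2014.
\end{thebibliography}

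\appendix
\section*{Appendix}
\section*{Outline}
\begin{itemize}
\item Section~\ref{app:tools}: notation, standard facts, and the function $T_N$.
\item Section~\ref{app:upper}: variance bounds and the proof of Theorem~\ref{thm:upper}.
\item Section~\ref{app:lower}: the prior, the two hypotheses, and the proof of Theorem~\ref{thm:lower}.
\end{itemize}

\section{Notation and Technical Lemmas}\label{app:tools}
We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Euclidean norm of an array. We always take $n$ sufficiently large. Besides the basic properties of $\sn$ \cite{akhiezer}, we use three standard facts.
\begin{itemize}
\item[(F1)] If $V\in\R^{p\times N}$, $N\le p$, has density $f(V^\top V)$, then $G=V^\top V$ has density proportional to $(\det G)^{(p-N-1)/2}f(G)$ on the positive definite matrices \cite[Lemma 13.3.1]{anderson}.
\item[(F2)] For $n\le p$, all $n$ singular values of an $n\times p$ standard Gaussian matrix lie in $[\sqrt p-\sqrt n-t,\sqrt p+\sqrt n+t]$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{ds}.
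\item[(F3)] An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\E e^{t(f-\E f)}\le e^{t^2L^2/2}$ for all real $t$ \cite[Theorem 5.5]{blm}.
\end{itemize}

\begin{lemma}\label{lem:T}
Let $0<r<1<\gamma$, $\cD=\mathbb C\setminus[\gamma/r,\infty)$, and let $\omega$ be the ratio in \eqref{eq:omega}. Formula \eqref{eq:T} defines a holomorphic function $T_N$ on $\cD$ with real Taylor coefficients at $0$. There is a continuous $\varphi:\cD\to[0,\infty)$ such that the following hold.
\begin{itemize}
\item[(a)] $\varphi=0$ on $[0,r]$, $\varphi(m)=\ell$ for $|m|=\sqrt\gamma$, $\varphi(m)\ge\ell$ for $|m|\ge\sqrt\gamma$, and $\varphi(1)=\omega\ell$. The numbers $\ell,\omega$ are smooth in $(\gamma,r)$, and $\varphi(m)$ is smooth in $(m,\gamma,r)$ for $m\in\cD\setminus[0,r]$.
\item[(b)] $\sinh(N\varphi)\le|T_N|\le\cosh(N\varphi)$ on $\cD$.
\item[(c)] $T_N$ has exactly $N$ zeros $m_1<\dots<m_N$. They are simple and lie in $(0,r)$. Moreover, $m_N\ge r/2$ and $\sum_i1/|T_N'(m_i)|\le K/\pi$.
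\end{itemize}
\end{lemma}
\begin{proof}
The function $m(w)=r\sn^2w$ is even and elliptic of order two, with periods $2K$ and $2iK'$. It satisfies
\begin{equation}\label{eq:sn}
m(w+iK')=\gamma/m(w),\qquad m'(w)^2=4m(r-m)(1-rm/\gamma).
\end{equation}
It increases from $0$ to $r$ along $[0,K]$, and from $r$ to $\gamma/r$ along $[K,K+iK']$. Hence it maps the strip $|\mathrm{Im}\,w|<K'$ onto $\cD$. Two points $w,w'$ of the strip have the same image exactly when $w'\in\pm w+2K\mathbb Z$. So $T_N$ and $\varphi(m(w)):=\pi|\mathrm{Im}\,w|/K$ are well defined and continuous. The function $T_N$ is holomorphic off the critical values $0$ and $r$, which are removable singularities. It is real on $[0,r]$. Off $[0,r]$, the function $\varphi$ is harmonic, and it is jointly smooth by the implicit function theorem.

We have $\varphi(\bar m)=\varphi(m)$, and \eqref{eq:sn} gives $\varphi(\gamma/m)=2\ell-\varphi(m)$ on $\cD\setminus[0,r]$. Thus $\varphi=\ell$ on the circle $|m|=\sqrt\gamma$. The maximum principle gives $\varphi\le\ell$ inside the circle, and so $\varphi\ge\ell$ outside. Integrating the second identity in \eqref{eq:sn} along $[K,K+iK']$ shows that $\varphi(1)/\varphi(\sqrt\gamma)$ is the ratio \eqref{eq:omega}. This proves (a).

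Part (b) is the inequality $\sinh|\mathrm{Im}\,z|\le|\cos z|\le\cosh(\mathrm{Im}\,z)$.

For (c), the zeros are $m_i=m(w_i)$ with $w_i=(2i-1)K/(2N)$. By \eqref{eq:sn}, $0<m'(w_i)\le r<1$, so $|T_N'(m_i)|\ge N\pi/K$. Finally, $w_N\ge K/2$ and $\sn^2(K/2)=1/(1+\sqrt{1-r^2/\gamma})\ge1/2$.
\end{proof}

\section{Proof of Results for the Upper Bound}\label{app:upper}
\subsection{Supporting Lemmas}
Fix $b$ disjoint batches of size $s$ and put $d=p+1$. Let $W_j$ be the average of $\xi\xi^\top-I_d$ over batch $j$. These matrices are independent and centered. For $J\ge1$ and $H:[d]^{J+1}\to\R$, define the \emph{path polynomial}
\[
\cU_J(H)=\frac1{(b)_J}\sum_{j_1,\dots,j_J\text{ distinct}}\ \sum_{i_0,\dots,i_J}H(i_0,\dots,i_J)\prod_{l=1}^JW_{j_l}[i_{l-1},i_l].
\]
Path polynomials have mean zero, and those of different orders $J$ are uncorrelated.

\begin{lemma}\label{lem:path}
Suppose Assumption~\ref{as:mom} holds, $4J^2\le\sqrt d$, and $|H(i_0,\dots,i_J)|\le\bar w\,|u_{i_0}|\,|u'_{i_J}|$ for some $u,u'\in\R^d$ and $\bar w\ge0$. Then
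\[
\E\,\cU_J(H)^2\le\frac{\chi^J}{(b)_Js^J}\Big(2\|H\|_F^2+8J^3d^{J-3/2}\,\bar w^2\|u\|^2\|u'\|^2\Big).
\]
\end{lemma}
\begin{proof}
The path polynomial is the average, over $J$-subsets of the batches, of a symmetric multilinear form $F$ in the $W_j$. Its second moment is $\binom bJ^{-1}\langle F,\mathcal C^{\otimes J}F\rangle$, where $\mathcal C$ is the covariance operator of $W_1$ on symmetric matrices. Assumption~\ref{as:mom} gives $\mathcal C\preceq(2\chi/s)\mathrm{Id}$, and a standard Gaussian $\xi$ gives $\mathcal C=(2/s)\mathrm{Id}$. It therefore suffices to treat Gaussian $\xi$ with $\chi=1$. In that case
\[
\E\,W_1[i,j]\,W_1[k,l]=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/s.
\]

Expand the square, viewing the two index sequences $\mathbf i,\mathbf i'$ as vertex labels on two paths with $J$ edges. Only pairs of terms that use the same set of batches contribute. A \emph{gluing} is a bijection between the edges of the two paths, together with an orientation for each matched pair. It matches the $2J$ half-edges of the first path with those of the second. Call $(\mathbf i,\mathbf i')$ compatible with a gluing if matched half-edges sit at vertices with equal labels. Then
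\[
(b)_Js^J\,\E\,\cU_J(H)^2=\sum_{\text{gluings}}\ \sum_{(\mathbf i,\mathbf i')\text{ compatible}}H(\mathbf i)H(\mathbf i').
\]

For a given gluing, join two vertices once for each matched pair of their half-edges. In the resulting bipartite multigraph, the four ends have degree one and all other vertices have degree two. It consists of two open chains and some number $L$ of cycles. Compatible labels are constant on components. By Cauchy--Schwarz on the two chains, the inner sum is at most $d^L\bar w^2\|u\|^2\|u'\|^2$.

Call an interior vertex of the first path \emph{loose} if it does not lie on a cycle of length two. Suppose there are $f$ loose vertices. Each longer cycle contains at least two of them, so
\[
L\le(J-1-f)+f/2=J-1-f/2.
\]
The loose vertices cut the first path into $f+1$ segments. On each segment, the gluing is determined by the image of the first half-edge. Hence at most $J^f(2J)^{f+1}$ gluings have $f$ loose vertices, and
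\[
\sum_{f\ge1}J^f(2J)^{f+1}d^{J-1-f/2}=2Jd^{J-1}\sum_{f\ge1}(2J^2/\sqrt d)^f\le8J^3d^{J-3/2}.
\]
The only gluings with $f=0$ are the identity and the reversal. Each contributes at most $\|H\|_F^2$.
\end{proof}

\begin{lemma}\label{lem:var}
Suppose Assumptions~\ref{as:spec} and \ref{as:mom} hold. Let $D$ be as in \eqref{eq:weights}, and form \eqref{eq:U} from any $b\ge D+2$ fixed disjoint batches of size $s$. For all real $c_0,\dots,c_D$,
\[
\Var\Big(\sum_{k=0}^Dc_kU_k\Big)\le\frac{C\rho Q}n,\qquad\text{where}\quad Q=\sum_{k=0}^D\Gamma^kc_k^2,\quad \rho=\max_{1\le J\le D+2}\frac{n^J}{(b)_Js^J}.
\]
\end{lemma}
\begin{proof}
Set $c_k=0$ for $k>D$ within this proof. Assumption~\ref{as:mom} is invariant under rotations, so we may work in a basis where $\Sigma=\diag(t_1,\dots,t_p)$. We have
\[
I-v_j=M-\Sigma^{1/2}\Pi W_j\Pi^\top\Sigma^{1/2},\qquad h_j=h+\Sigma^{1/2}\Pi W_j\eta.
\]
Thus $\Sigma^{-1/2}a_j$ is the sum of the constant vector $\Sigma^{-1/2}a$, whose squared norm is at most $\kappa$, and possibly the noise vector $\Pi W_j\eta$. The same holds at the other end. This splits $\sum_kc_kU_k$ into at most four sums, and it suffices to bound the variance of each. Fix one of them, and let $e\in\{0,1,2\}$ be its number of noisy ends.

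\emph{Expansion.} In the product \eqref{eq:U}, select the noise term in $q$ of the $k$ factors and $M$ in the others. Let $z_0,\dots,z_q\ge0$ count the copies of $M$ in the $q+1$ gaps, so that $k=q+\sum_lz_l$. Each gap is flanked by two copies of $\Sigma^{1/2}$ and so contributes the diagonal matrix $\Sigma M^{z_l}$. The batches at the noisy positions are averaged uniformly over distinct tuples, whatever the $z_l$ are. Summing over $k$ and the $z_l$ therefore gives the indices $i_0,\dots,i_q\in[p]$ of the gaps the weight $(-1)^qw_q$, where
\begin{equation}\label{eq:w}
w_q(i_0,\dots,i_q)=\sum_{z_0,\dots,z_q\ge0}c_{q+z_0+\dots+z_q}\prod_{l=0}^qt_{i_l}(1-t_{i_l})^{z_l}.
\end{equation}
The term $q=e=0$ is deterministic. Every other term is a path polynomial $\cU_J(H_q)$ of order $J=q+e\le D+2$. The array $H_q$ equals $(-1)^qw_q$ times one factor for each end. A constant end contributes the coordinate of its constant vector at $i_0$ or $i_q$. A noisy end adds one edge to the path and contributes the coordinate of $\eta$ at the new end vertex. We set $H_q=0$ if one of $i_0,\dots,i_q$ equals $p+1$.

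\emph{Size of the arrays.} The products in \eqref{eq:w} are the joint probabilities of independent geometric variables. So $w_q$ is an average of weights $c_k$ with $k\ge q$, and
\begin{equation}\label{eq:wmax}
|w_q|^2\le\Gamma^{-q}Q.
\end{equation}
In particular $\|H_0\|_F^2\le\kappa^2p^{J-1}E_0$ with $E_0:=Q$, when $e\ge1$.

Now let $q\ge1$. Draw $i_1,\dots,i_{q-1}$ uniformly from $[p]$. Draw $i_0$ uniformly if the left end is noisy. Otherwise draw it proportionally to the squared coordinates of the constant vector, which we may assume is nonzero. Draw $i_q$ in the same way, with all draws independent. Exactly $J-1$ indices are uniform by construction, so $\|H_q\|_F^2\le\kappa^2p^{J-1}\E w_q^2$. By Jensen's inequality,
\[
\E w_q^2\le E_q:=\E c_{S_q}^2,\qquad S_q=q+Z+Z'+Z_1+\dots+Z_{q-1}.
\]
Here $Z,Z',Z_1,Z_2,\dots$ are independent mixtures of geometric variables, and their laws do not depend on $q$. The sequence $(S_q)_{q\ge1}$ is strictly increasing and $S_q\ge q$. Since $\Gamma\ge1$,
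\begin{equation}\label{eq:renewal}
\sum_{q\ge0}\Gamma^qE_q\le Q+\E\sum_{q\ge1}\Gamma^{S_q}c_{S_q}^2\le2Q.
\end{equation}

\emph{Summation.} Since $J=O(\log n)$, we have $4J^2\le\sqrt d$ and $d^J\le2p^J$. Also $\chi^Jp^{J-1}/n^J=\chi\Gamma^{J-1}/n\le C\Gamma^q/n$. Lemma~\ref{lem:path} and \eqref{eq:wmax} give
\[
\E\,\cU_J(H_q)^2\le\frac{C\rho}n\Big(\Gamma^qE_q+\frac{J^3Q}{\sqrt p}\Big).
\]
These terms are uncorrelated. Summing over $q\le D$, with \eqref{eq:renewal} and $(D+2)^4\le\sqrt p$, proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
In this subsection $T_N$, $\ell$ and $\omega$ are formed with $\Gamma$ in place of $\gamma$. We have $e^{N\ell}\asymp\sqrt n$. By Lemma~\ref{lem:T}, $|T_N|\le1$ on $[0,r]$, $|T_N(1)|\asymp n^{\omega/2}$, and $|T_N(m)|\le C\sqrt n$ for $|m|=\sqrt\Gamma$. The function $P$ is holomorphic on a neighborhood of the disc $|m|\le\sqrt\Gamma$. Parseval's identity gives
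\begin{equation}\label{eq:Q}
\sum_{k\ge0}\Gamma^kc_k^2\le\max_{|m|=\sqrt\Gamma}|P(m)|^2\le Cn^{1-\omega}.
\end{equation}

\emph{Bias.} By \eqref{eq:Q}, $|c_k|\le C\sqrt n\,\Gamma^{-k/2}$. Since $\Gamma^{-D/2}\le1/n$, every $m\in[0,r]$ satisfies
\[
\Big|\frac1{1-m}-\sum_{k\le D}c_km^k\Big|\le\frac{\kappa}{|T_N(1)|}+\sum_{k>D}|c_k|\le Cn^{-\omega/2}.
\]
We have $\E\hat\tau=\sum_{k\le D}c_k\,a^\top M^ka'$ with $0\preceq M\preceq rI$ and $\|a\|,\|a'\|\le1$. Hence the bias is at most $Cn^{-\omega/2}$.

\emph{Variance.} By induction on $|B|$, Steps 2--4 of Algorithm~\ref{alg} compute \eqref{eq:U}. Let $\bar\tau$ be $\sum_{k\le D}c_kU_k$ formed from $n$ batches of size one. Choosing distinct batches of a random partition, and then one sample from each, produces a uniform tuple of distinct samples. So, given the data, the $\hat\tau_t$ are independent with mean $\bar\tau$. It follows that
\[
\Var(\hat\tau)\le\Var(\bar\tau)+\Var(\hat\tau_1)/R.
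\]
For $\bar\tau$, Lemma~\ref{lem:var} applies with $\rho=\max_Jn^J/(n)_J\le2$. For $\hat\tau_1$ we condition on the partition, which does not affect the mean. The inequalities $(b)_J\ge(b/e)^J$ and $bs\ge n-b$ give $\rho\le2e^b\le2R$. With \eqref{eq:Q}, we obtain $\Var(\hat\tau)\le Cn^{-\omega}$.

This proves the theorem for $\theta$, $\beta_1$ and $\psi$. For $\sigma^2$, it remains to note that $\Var(y^2)\le2\chi$ by Assumption~\ref{as:mom}. \qed

\section{Proof of Results for the Lower Bound}\label{app:lower}
Write $\ell$ and $\omega$ for the values at $(\gamma,r)$. Let $A\ge1$ be a constant to be chosen later. Until then, $c$ and $C$ do not depend on $A$, although the required size of $n$ does. Set
\[
N=\Big\lceil\frac{\log(A\sqrt n)}\ell\Big\rceil,\qquad \gamma'=\frac{p-N-1}n,\qquad r'=r-n^{-1/4}.
\]
Let $T=T_N$ and $m_1,\dots,m_N$ be given by Lemma~\ref{lem:T} for $(\gamma',r')$. Passing from $(\gamma,r)$ to $(\gamma',r')$ changes $\ell$ and $\omega$ by $O(n^{-1/4})=o(1/N)$. Hence parts (a) and (b) of that lemma give
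\begin{equation}\label{eq:Tsize}
|T(1)|\le Ce^{N\omega\ell},\qquad |T(m)|\ge ce^{N\ell}\quad\text{for }\sqrt{\gamma'}-n^{-1/9}\le|m|\le(\gamma')^{3/4}.
\end{equation}
Define
\begin{equation}\label{eq:alpha}
g_i=\frac{m_i}{1-m_i},\qquad \alpha_i=\frac{\gamma'}{g_i}-\frac1{1+g_i}=\frac{(1-m_i)(\gamma'-m_i)}{m_i}.
\end{equation}
Then $g_i\le\kappa-1-n^{-1/4}$ and $\alpha_i\ge c$ for all $i$. Since $m_N\ge r'/2$, we also have $g_N\ge c$ and $\alpha_N\le C$.

\subsection{Supporting Lemmas}
Draw $V=(V_1,\dots,V_N)\in\R^{p\times N}$ from the density proportional to
\begin{equation}\label{eq:prior}
\det(I+V^\top V)^{-n/2}\exp\Big(-\frac n2\sum_{i=1}^N\alpha_i\|V_i\|^2\Big).
\end{equation}
Given $V$, let $X\in\R^{n\times p}$ have independent $\cN(0,\Sigma_V)$ rows, where $\Sigma_V=(I+VV^\top)^{-1}$. Put $S=X^\top X/n$, $G=V^\top V$ and $G_*=\diag(g_1,\dots,g_N)$.

\begin{lemma}\label{lem:gram}
With probability at least $1-1/n$, we have $\|G-G_*\|\le C\log n/\sqrt n$. On this event $\kappa^{-1}I\preceq\Sigma_V\preceq I$.
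\end{lemma}
\begin{proof}
By (F1), $G$ has density proportional to $e^{-\mathcal H}$, where
\[
\mathcal H(G)=\frac n2\Big[-(\gamma'-1)\log\det G+\log\frac{\det(I+G)}{\det G}+\sum_i\alpha_iG_{ii}\Big]+\text{const},
\]
and $\mathcal H=\infty$ off the positive definite cone. The middle term is convex. Indeed, its second derivative in a symmetric direction $B$ is $\tr(G^{-1}BG^{-1}B)-\tr((I+G)^{-1}B(I+G)^{-1}B)$, which is nonnegative because $G^{-1}\succeq(I+G)^{-1}$. By \eqref{eq:alpha}, $\nabla\mathcal H(G_*)=0$. Normalize so that $\mathcal H(G_*)=0$. Keeping only the Bregman divergence of the first term gives
\begin{equation}\label{eq:bregman}
\mathcal H(G)\ge\frac{n(\gamma'-1)}2\sum_{i=1}^N(s_i-1-\log s_i),
\end{equation}
where the $s_i$ are the eigenvalues of $G_*^{-1/2}GG_*^{-1/2}$.

Convexity also gives $\mathcal H((G+G_*)/2)\le\mathcal H(G)/2$. By a change of variables,
\[
\int e^{-\mathcal H/2}\le2^{N(N+1)/2}\int e^{-\mathcal H},\qquad\text{that is,}\qquad\E e^{\mathcal H(G)/2}\le2^{N(N+1)/2}.
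\]
By Markov's inequality, $\mathcal H(G)\le C\log^2n$ with probability at least $1-1/n$. Then \eqref{eq:bregman} yields $\max_i|s_i-1|\le C\log n/\sqrt n$. This proves the first claim, since $\|G_*\|\le\kappa$. The second follows from $\|G\|\le\kappa-1-n^{-1/4}+C\log n/\sqrt n\le\kappa-1$.
\end{proof}

\begin{lemma}\label{lem:post}
Given $X$, the columns $V_i$ are independent with laws $\cN(0,\frac1n(\alpha_iI+S)^{-1})$. With probability $1-o(1)$, every eigenvalue of $S$ lies in
\[
\mathcal I=\{0\}\cup\big\{\lambda>0:|\sqrt\lambda-\sqrt\gamma|\le1+n^{-1/4}\big\}.
\]
\end{lemma}
\begin{proof}
The likelihood contains the factor $\det(I+VV^\top)^{n/2}=\det(I+V^\top V)^{n/2}$, which cancels against \eqref{eq:prior}. The joint density of $(X,V)$ is therefore proportional to
\[
\exp\Big(-\frac12\|X\|_F^2-\frac n2\sum_iV_i^\top(\alpha_iI+S)V_i\Big).
\]
This proves the first claim.

Let $\E_0$ denote expectation for a standard Gaussian $X$. Integrating out $V$ shows that the law of $X$ has density $e^{-\Lambda}/\E_0e^{-\Lambda}$ with respect to the standard Gaussian law, where $\Lambda(X)=\frac12\sum_i\log\det(\alpha_iI+S)$. We have $\nabla\Lambda=\frac1n\sum_iX(\alpha_iI+S)^{-1}$. Each matrix $\frac1nX(\alpha_iI+S)^{-1}$ has at most $n$ nonzero singular values, of the form
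\[
\frac{\sqrt{\lambda/n}}{\alpha_i+\lambda}\le\frac1{2\sqrt{n\alpha_i}}.
\]
So $\Lambda$ is $CN$-Lipschitz in the Frobenius norm. By Jensen's inequality and (F3), the second moment of the density is at most $\E_0e^{-2(\Lambda-\E_0\Lambda)}\le e^{CN^2}$.

By (F2) with $t=n^{1/4}$, the exceptional event has standard Gaussian probability at most $2e^{-\sqrt n/2}$. By Cauchy--Schwarz, its probability under the law of $X$ is at most $(2e^{CN^2-\sqrt n/2})^{1/2}=o(1)$.
\end{proof}

The next lemma gives signed weights that are almost invisible on $\mathcal I$ but move the target.

\begin{lemma}\label{lem:delta}
Let $\Delta_i=(1-m_i)(\gamma'-m_i^2)/T'(m_i)$. Then $\sum_i|\Delta_i|\le C$, and
\[
\sup_{\lambda\in\mathcal I}\Big|\sum_i\frac{\Delta_i}{\alpha_i+\lambda}\Big|\le Ce^{-N\ell},\qquad
\Big|\sum_i\Delta_ig_i\Big|\le Ce^{-N\ell},\qquad
\Big|\sum_i\Delta_ig_i(1+g_i)\Big|\ge ce^{-N\omega\ell}.
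\]
\end{lemma}
\begin{proof}
The bound on $\sum_i|\Delta_i|$ follows from Lemma~\ref{lem:T}(c). Let $\Phi(m)=(1-m)(\gamma'-m^2)/T(m)$. On the circle $|m|=(\gamma')^{3/4}$ we have $|\Phi|\le Ce^{-N\ell}$, by \eqref{eq:Tsize}. Let $f$ be a rational function with no poles in $[0,r']$ and with $|f|\le C$ on this circle. The residue theorem gives
\begin{equation}\label{eq:res}
\sum_i\Delta_if(m_i)=-\sum_\zeta\operatorname{Res}_\zeta(\Phi f)+O(e^{-N\ell}),
\end{equation}
where $\zeta$ runs over the poles of $f$ inside the circle. We apply \eqref{eq:res} four times.

For $f(m)=m/(1-m)$ we have $f(m_i)=g_i$. The pole at $1$ is cancelled by the zero of $\Phi$. This gives the second bound.

For $f(m)=m/(1-m)^2$ we have $f(m_i)=g_i(1+g_i)$. The residue at $1$ is $-(\gamma'-1)/T(1)$. Since $\omega$ is bounded away from $1$, \eqref{eq:Tsize} gives the third bound.

For $f(m)=m/((1-m)(\gamma'-m))$ we have $f(m_i)=1/\alpha_i$. The pole at $1$ is cancelled, and the pole at $\gamma'$ is outside the circle. This gives the first bound at $\lambda=0$.

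Finally, let $\lambda\in\mathcal I\setminus\{0\}$. Then $1/(\alpha_i+\lambda)=f(m_i)$ for
\[
f(m)=\frac m{m^2-(1+\gamma'-\lambda)m+\gamma'}.
\]
We have $|1+\gamma'-\lambda|\le2\sqrt{\gamma'}+Cn^{-1/4}$. So the two poles, whose product is $\gamma'$, have modulus $\sqrt{\gamma'}+O(n^{-1/8})$. In particular $|f|\le C$ on the circle. If the poles are distinct, the residue at either pole $\zeta$ is
\[
\frac{(1-\zeta)(\gamma'-\zeta^2)\,\zeta}{T(\zeta)\,(\zeta-\gamma'/\zeta)}=-\frac{(1-\zeta)\zeta^2}{T(\zeta)}=O(e^{-N\ell}),
\]
by \eqref{eq:Tsize}. The two values of $\lambda$ with a double pole follow by continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Two hypotheses.} Define
\[
\nu_i^\pm=|\Delta_i|\pm\Delta_i+\mathbf 1\{i=N\},\qquad u^\pm=\sum_i\sqrt{\nu_i^\pm}\,V_i.
\]
The weights are nonnegative, with $\nu_N^\pm\ge1$, $\sum_i\nu_i^\pm\le C$ and $\nu^+-\nu^-=2\Delta$. Let $\PP_\pm$ be the law of $(X,u^\pm)$.

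\medskip\noindent
\emph{The hypotheses are close.} The law of $X$ is the same under both. By Lemma~\ref{lem:post},
\[
u^\pm\mid X\ \sim\ \cN\big(0,F_\pm(S)/n\big),\qquad F_\pm(\lambda)=\sum_i\frac{\nu_i^\pm}{\alpha_i+\lambda}.
\]
On $\mathcal I$ we have $F_-(\lambda)\ge1/(\alpha_N+\lambda)\ge c$. Lemma~\ref{lem:delta} then gives $|F_+/F_--1|\le Ce^{-N\ell}$ on $\mathcal I$. Suppose the eigenvalues $\lambda_1,\dots,\lambda_p$ of $S$ lie in $\mathcal I$. The two covariance matrices commute, so the Kullback--Leibler divergence between the conditional laws is
\[
\frac12\sum_{j=1}^p\Big(\frac{F_+(\lambda_j)}{F_-(\lambda_j)}-1-\log\frac{F_+(\lambda_j)}{F_-(\lambda_j)}\Big)\le Cpe^{-2N\ell}\le\frac C{A^2}.
\]
By Pinsker's inequality and Lemma~\ref{lem:post}, $\mathrm{TV}(\PP_+,\PP_-)\le C/A+o(1)$. We now fix $A$ so that this is at most $1/5$ for large $n$.

\medskip\noindent
\emph{The targets are far apart.} Let $z=(\sqrt{\nu_i^\pm})_i$, so that $u^\pm=Vz$, $\|z\|\le C$ and $z^\top G_*z\ge g_N\ge c$. On the event of Lemma~\ref{lem:gram},
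\begin{equation}\label{eq:theta}
\frac{(u^\pm)^\top\Sigma_V^{-1}u^\pm}{\|u^\pm\|^2}=\frac{z^\top(G+G^2)z}{z^\top Gz}=\theta_\pm+O\Big(\frac{\log n}{\sqrt n}\Big),\qquad
\theta_\pm:=\frac{\sum_i\nu_i^\pm g_i(1+g_i)}{\sum_i\nu_i^\pm g_i}.
\end{equation}
The numerators and denominators of $\theta_\pm$ lie in $[c,C]$. By Lemma~\ref{lem:delta}, the denominators differ by $O(n^{-1/2})$, while the numerators differ by at least $cn^{-\omega/2}$. Since $\omega$ is bounded away from $1$, we get $|\theta_+-\theta_-|\ge4\delta$ with $\delta=cn^{-\omega/2}$. For large $n$, the error term in \eqref{eq:theta} is at most $\delta$.

\medskip\noindent
\emph{The precision entry.} Let $\hat\theta$ be any estimator of $(\Sigma^{-1})_{11}$ from $n$ samples of $\cN(0,\Sigma)$. Given $(X,u)$, choose measurably an orthogonal matrix $O$ with $Ou=\|u\|e_1$, and apply $\hat\theta$ to $XO^\top$. The events $\{|\hat\theta-\theta_\pm|<2\delta\}$ are disjoint, so
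\[
\PP_+(|\hat\theta-\theta_+|\ge2\delta)+\PP_-(|\hat\theta-\theta_-|\ge2\delta)\ge1-\mathrm{TV}(\PP_+,\PP_-)\ge\tfrac45.
\]
Choose a sign for which the probability is at least $2/5$. There is then a value of $V$ in the event of Lemma~\ref{lem:gram} for which the conditional probability is at least $2/5-1/n\ge1/3$. Given this $V$, the matrix $O$ is fixed. The rows of $XO^\top$ are independent $\cN(0,\Sigma_0)$ with $\Sigma_0=O\Sigma_VO^\top$, and $(\Sigma_0^{-1})_{11}$ is the left side of \eqref{eq:theta}. We have shown that for every $\hat\theta$ there is a $\Sigma_0$ such that
\begin{equation}\label{eq:core}
\kappa^{-1}I\preceq\Sigma_0\preceq I\qquad\text{and}\qquad\PP\big(|\hat\theta-(\Sigma_0^{-1})_{11}|\ge\delta\big)\ge\tfrac13.
\end{equation}
The argument covers randomized estimators. Appending independent $\cN(0,1)$ responses therefore proves the theorem for $\tau=\theta$.

\medskip\noindent
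\emph{The regression targets.} Let $\tilde x\sim\cN(0,\Sigma_0)$ with $\kappa^{-1}I\preceq\Sigma_0\preceq I$, and write $\theta_0=(\Sigma_0^{-1})_{11}\in[1,\kappa]$. Draw an independent $\tilde x_0\sim\cN(0,1)$ and set
\[
y=\frac{\tilde x_1+\tilde x_0}{\sqrt2},\qquad x=\Big(\frac{\tilde x_1-\tilde x_0}{\sqrt2},\tilde x_2,\dots,\tilde x_p\Big).
\]
The vector $(y,x)$ is an orthogonal image of $(\tilde x_0,\tilde x)$, so its covariance has spectrum in $[1/\kappa,1]$. It therefore follows a model \eqref{eq:model} that satisfies Assumption~\ref{as:spec}. Its precision matrix has the entry $(\theta_0+1)/2$ at $(y,y)$ and $(\theta_0-1)/2$ at $(y,x_1)$. Hence
\[
\sigma^2=\frac2{1+\theta_0},\qquad\beta_1=\frac{1-\theta_0}{1+\theta_0}=\sigma^2-1.
\]
Given an estimator of $\sigma^2$, clip it to $[2/(1+\kappa),1]$ and apply $t\mapsto2/t-1$. This yields an estimator of $\theta_0$ whose error is at most $(1+\kappa)^2/2$ times as large. By \eqref{eq:core}, every estimator of $\sigma^2$, and hence every estimator of $\beta_1$, errs by at least $c\delta$ with probability at least $1/3$ in one of these models.

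Finally, an estimator $\hat\psi$ gives the estimator $\frac1n\sum_iy_i^2-\hat\psi$ of $\sigma^2$. The average $\frac1n\sum_iy_i^2$ has variance at most $2/n=o(\delta^2)$. So in one of these models $\hat\psi$ errs by at least $c\delta/2$ with probability at least $1/3-o(1)\ge1/4$. This completes the proof. \qed

\end{document}
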